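\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{From the Harmonic to the Geometric Mean: Many-Client Limits of Wideband Over-the-Air Aggregation of Gaussian Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beam squint and absorption leave holes in a terahertz band, and the error of equalized federated aggregation is then set by a harmonic mean of the subcarrier SNRs. We ask whether coding can remove this bottleneck. The setting is over-the-air aggregation of independent Gaussian updates from $N$ clients, with known gains and no feedback within a round. For a spectral profile common to the clients, with the load and the number of subcarriers fixed, we determine the least normalized error over all codes of all blocklengths, up to an additive term that vanishes as $N\to\infty$. The profile is arbitrary, provided that the per-client SNR of the best subcarrier tends to zero or to infinity, however slowly. Nonlinear coding is worth exactly $\kappa$ extra parameters per symbol, where $\kappa$ is the point at which the running geometric mean of the sorted per-client SNRs, floored and padded at $1/N$, falls to one. If individual clients are far below the noise, then $\kappa=0$, and at one parameter per channel use the harmonic mean of $1+\mathrm{SNR}$ is a Shannon limit. In that regime linear codes are also asymptotically optimal for arbitrary client-specific profiles. The same error gives the exact long-run convergence constant of federated learning with stateless clients on the Gaussian location model.
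\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) spends most of its uplink resources on one operation, the averaging of high-dimensional client updates. The terahertz (THz) band has room for this traffic, but its quality is very uneven. Beam squint and molecular absorption can leave some subcarriers almost without gain, and path loss can put a single client below the noise floor.

Baydas and Akan \cite{BA} studied how these effects enter a convergence bound. They found that channel inversion makes the error depend on the harmonic mean of the subcarrier signal-to-noise ratios (SNRs). From this they inferred a bandwidth limit and a need for biased aggregation, and they suggested hybrid digital--analog over-the-air computation (AirComp) as a next step. Their analysis concerns one transceiver. For a single link the harmonic mean is not a limit, since Shannon's theory replaces it by a geometric mean. Which mean applies when many clients share the band is a question about all possible codes.

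The AirComp literature does not settle this question. Uncoded transmission is optimal on a flat channel with one use per parameter and under related matching conditions \cite{NG,Gastpar,Tian}. Broadband designs such as \cite{Zhu,Qin} work within linear transceivers. Lattice codes give further achievability results \cite{NG,Jeon,Azimi}, and degrees of freedom have been studied for a network with two transmitters \cite{Dong}. The general converse is the cut-set bound, which Nazer and Gastpar \cite{NG} suspected to be loose under bandwidth expansion. With $N_c$ subcarriers of total SNRs $\rho_j$ and $r$ parameters per symbol, it bounds the normalized error by
\begin{equation}\label{eq:cutset}
D\ge\prod_{j=1}^{N_c}(1+\rho_j)^{-1/r}.
\end{equation}
The corresponding bound for statistical estimation, due to Lee, Barnes and \"Ozg\"ur \cite{LBO}, leaves a logarithmic gap. If half of the band is dead and the total SNR on the other half grows, neither bound charges anything for the dead half.

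This paper finds the many-client limit for independent Gaussian updates and known gains. The contributions are the following.
\begin{itemize}
\item For a common profile, fixed $N_c$ and $r$, and $N\to\infty$, the least error over all codes is
\[
D^\star=\cE(r-\kappa)/r+o(1),
\]
provided that the best per-client SNR tends to $0$ or $\infty$ (Theorem~\ref{thm:law}). Here $\cE(x)$ is the explicit error of the best linear code carrying $x$ parameters per symbol, and $\kappa$ is a geometric-mean index of the profile.
\item For arbitrary client-specific profiles and a bounded number of channel uses per parameter, no code asymptotically beats linear codes when $N\to\infty$ and the average total SNR is $o(N)$ (Theorem~\ref{thm:linear}). This range cannot be extended to $O(N)$.
\item On the Gaussian location model, with stateless clients, a common profile and an unrestricted downlink, the optimal long-run learning rate equals that of an ideal network with $N(1-D)$ clients, where $D$ is the least one-round error (Theorem~\ref{thm:learn}).
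\item The converse rests on a comparison between a noisy sum of arbitrary independent vectors and a Gaussian vector. Its loss per coordinate does not depend on the dimension, so it applies to codes of any length.
\end{itemize}

Sec.~\ref{sec:model} gives the model. Sec.~\ref{sec:structure} develops the statistical structure of the received sum. Sec.~\ref{sec:limits} states the limits, Sec.~\ref{sec:design} draws design consequences, and Sec.~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{System Model}\label{sec:model}

\subsection{Updates and Channel}

Client $i\in\{1,\dots,N\}$, $N\ge2$, holds a normalized update $u_i\sim\cN(0,I_d)$. The updates are independent, and the server wants
\[
S=N^{-1/2}\sum_{i=1}^Nu_i .
\]
A round consists of $\ell$ OFDM symbols on $N_c$ real subcarriers, a complex subcarrier counting as two. There are $n=\ell N_c$ channel uses. The \emph{load} $r=d/\ell$ is a positive rational number.

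All clients transmit at once. This is the AirComp architecture proposed as future work in \cite{BA}, whose own analysis receives the clients separately. Gains are known and phases are precompensated. We do not model jitter or blockage. Writing $x_i\in\R^n$ for the signal of client $i$ as it arrives at the server, in units of the noise, we have
\begin{equation}\label{eq:channel}
Y=X+Z,\qquad X=\sum_{i=1}^Nx_i,\qquad Z\sim\cN(0,I_n),\qquad \E\|x_i^{(j)}\|^2\le\ell s_{i,j}.
\end{equation}
Here $x_i^{(j)}\in\R^\ell$ is the part on subcarrier $j$. The \emph{per-client SNR} is $s_{i,j}=P_{i,j}\mu_{i,j}^2/\sigma_j^2\ge0$, where $P_{i,j}$ is the allocated power, $\sigma_j^2$ is the noise power, and $\mu_{i,j}$ includes path loss, absorption and squint.

Put $s_j=N^{-1}\sum_is_{i,j}$, ordered so that $s_1\ge\dots\ge s_{N_c}$, and set $s_j=0$ for $j>N_c$. The \emph{total SNR} is $\rho_j=Ns_j$. The profile is \emph{common} if $s_{i,j}=s_j$ for all $i$.

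\subsection{Codes}

In a \emph{code}, $x_i$ is any measurable function of $u_i$, private randomness, and common randomness $\omega$, subject to \eqref{eq:channel}. Different clients may use different encoders. The server outputs $\widehat S(Y,\omega)$, and the error is $D=d^{-1}\E\|S-\widehat S\|^2$. A code is \emph{linear} if, given $\omega$, the encoders and the decoder are linear maps.

Let $D_\ell$ and $D_\ell^{\rm lin}$ be the infima of $D$ over all codes and over linear codes with $\ell$ symbols. Let $D^\star=\inf_\ell D_\ell$, over all $\ell$ for which $r\ell$ is an integer. Thus the blocklength may grow arbitrarily fast with $N$.

Logarithms are natural. We write $Z_R$ for an independent $\cN(0,R)$ vector, $h$ for differential entropy, $J$ for the Fisher information matrix, and $\mmse(S|Y)=\E\|S-\E[S|Y]\|^2$.

\subsection{Two Functionals of the Spectrum}

\noindent\textit{a) The linear error:} For $x>0$, let $j_0$ be the least integer $j_0\ge0$ with $(x-j_0)\rho_{j_0+1}\le\sum_{j>j_0}\rho_j$. Then $j_0<x$ and $j_0\le N_c$. Define
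\begin{equation}\label{eq:E}
c=\frac{\sum_{j>j_0}\rho_j}{x-j_0},\qquad
\cE(x)=\sum_{j\le j_0}\frac1{1+\rho_j}+\frac{x-j_0}{1+c},
\end{equation}
and put $\cE(x)=0$ for $x\le0$. By the choice of $j_0$, we have $\rho_j>c$ exactly when $j\le j_0$. In words, each strong subcarrier carries its own parameter, and the other parameters share the remaining energy equally. This structure is familiar from linear vector coding and signature design \cite{LP,VA}.

The function $\cE$ is continuous, and between breakpoints its derivative for $x>0$ is $(1+2c)/(1+c)^2\le1$. Hence it is nondecreasing and $1$-Lipschitz. For $x\ge N_c$,
\begin{equation}\label{eq:H}
\cE(x)=x-N_c+\frac{N_c}{\mathsf H},\qquad
\mathsf H=\Big(\frac1{N_c}\sum_{j=1}^{N_c}\frac1{1+\rho_j}\Big)^{-1}.
\end{equation}

\noindent\textit{b) The geometric-mean index:} For all $j\ge1$ put $b_j=\log\max\{s_j,1/N\}$, and define
\begin{equation}\label{eq:kappa}
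B(x)=\int_0^xb_{\lceil t\rceil}\,dt,\qquad \kappa=\max\{x\ge0:B(x)\ge0\}.
\end{equation}
So $\kappa$ is the largest fractional number of subcarriers whose floored per-client SNRs have geometric mean at least one. It is zero if $s_1<1$. It can exceed $N_c$, because the list is padded with dead subcarriers. The formula has the form of the Kaplan--Yorke dimension \cite{KY}, with log-SNRs in place of Lyapunov exponents.

\section{Statistical Structure of the Received Sum}\label{sec:structure}

The central limit theorem suggests that $(S,Y)$ is nearly Gaussian. This fails for long codes, and it fails for lattice codes even in one dimension. Quantitative results such as \cite{JB} need a Poincar\'e inequality, which codewords do not in general satisfy. We therefore remove the structured part of each signal through an auxiliary Gaussian observation, and use only the covariance that remains. Decomposing a measure by a Gaussian observation is an idea from stochastic localization \cite{Eldan,EM}.

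\subsection{Fisher Information of a Noisy Sum}

Let $V_1,\dots,V_L$ be independent square-integrable vectors in $\R^p$. For $Q\succ0$, let $W_g$ be $V_g$ plus independent $\cN(0,Q)$ noise, and set
\[
\Sigma=\frac1L\sum_g\E\Cov(V_g|W_g),\qquad
\cI=\frac1L\sum_gI(V_g;W_g),\qquad
\bar K=\frac1L\sum_g\Cov V_g .
\]

\begin{lemma}[Fisher information bound]\label{lem:fisher}
If $Q\preceq\tau R$ with $0<\tau\le1$, then
\[
J\Big(\sum_gV_g+Z_R\Big)\preceq\Big(R+\frac{L}{1+L\tau^2}\,\Sigma\Big)^{-1}.
\]
\end{lemma}

To use this bound, $Q$ must be small in the directions where $\Sigma$ is small. Yet $\Sigma$ depends on $Q$, and a small $Q$ reveals much information. A variational choice balances these requirements.

\begin{lemma}[Self-consistent auxiliary noise]\label{lem:Q}
Let $\theta\ge2$ and $\eta=\min\{\theta^{-5},1/L\}$. There is $Q\succ0$ such that
\[
\Sigma+\eta I=\theta Q^{3/2},\qquad Q\preceq4\theta^{-2}I,\qquad
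2\cI\le\log\det(I+\theta^4\bar K)+3p/\theta .
\]
\end{lemma}

\subsection{Comparison with a Gaussian System}

Fix a code and a value of $\omega$, so that the pairs $(u_i,x_i)$ are independent. Partition the clients into $L$ groups. For $0<\delta\le1/2$ set
\begin{equation}\label{eq:V}
p=d+n,\qquad\theta=\delta^{-8},\qquad V_g=\sum_{i\in\text{group }g}\big(\delta u_i/\sqrt N,\;x_i\big).
\end{equation}

\begin{proposition}[Gaussian comparison]\label{prop:gauss}
Take $Q$ and $\Sigma$ from Lemma~\ref{lem:Q}, applied to \eqref{eq:V}, and let $(\delta S^G,X^G)\sim\cN(0,L\Sigma)$. Then
\[
\mmse(S|Y)\ge\mmse(S^G|X^G+Z)-3p\delta^2 .
\]
\end{proposition}

\subsection{The Cost of Structure}

It remains to bound what the auxiliary observations reveal about the updates. In a jointly Gaussian system, observing $p$ numbers removes exactly $p$ units of variance from the updates and the noise together. The next lemma shows that, in a group of $k$ clients, each further unit costs about $\frac12\log k$ nats. Its proof uses the subset averaging developed for the monotonicity of entropy \cite{ABBN,MB}.

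\begin{lemma}[Entropy growth]\label{lem:growth}
Let $(u_i,v_i)$, $1\le i\le k$, be independent pairs, where $k\ge2$, $u_i\sim\cN(0,I_d)$, and $v_i\in\R^p$ is square-integrable. Put $V=\sum_iv_i$, $\tilde S=k^{-1/2}\sum_iu_i$ and $W=V+Q^{1/2}\tilde Z$, with $Q\succ0$ and $\tilde Z$ an independent standard Gaussian vector. Then
\[
\tr\E\Cov\big((\tilde S,\tilde Z)\,\big|\,W\big)\ge d-\frac{2I(V;W)+d+p}{\log k}.
\]
\end{lemma}

\section{Aggregation and Learning Limits}\label{sec:limits}

\subsection{Clients Below the Noise}

Squint depends on the angle of a client, so different clients may have different holes. The first theorem allows this.

\begin{theorem}[Optimality of linear codes]\label{thm:linear}
For every $N$, every blocklength $\ell$ and every array $(s_{i,j})$, with $\bar s=N_c^{-1}\sum_js_j$,
\[
0\le D_\ell^{\rm lin}-D_\ell\le5\Big(1+\frac{N_c}r\Big)\Big(\bar s+\frac1N\Big)^{1/17}.
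\]
\end{theorem}

The linear code in the proof has, for each client, a signal covariance no larger than that of the original code. The conclusion therefore also holds if clients may move power between subcarriers, with $\bar s$ replaced by its largest feasible value.

\subsection{The General Limit}

\begin{proposition}[Converse at every SNR]\label{prop:converse}
Let $0<\delta\le1/2$ and let $k$ be an integer with $2\le k\le\delta^{22}N/2$. For every array $(s_{i,j})$,
\[
rD^\star\ge\cE\Big(r-\frac{\sum_j\log(1+ks_j)}{\log k}\Big)
-(r+N_c)\Big(5\delta^2+\frac{40\log(1/\delta)}{\log k}\Big).
\]
\end{proposition}

Optimizing the group size $k$ produces the index $\kappa$, and a hybrid code attains the resulting bound.

\begin{theorem}[Many-client aggregation limit]\label{thm:law}
Fix $N_c$ and $r$. Along any sequence of systems with common profiles in which $N\to\infty$ and either $s_1\to0$ or $s_1\to\infty$,
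\begin{equation}\label{eq:law}
D^\star=\frac1r\,\cE(r-\kappa)+o(1).
\end{equation}
\end{theorem}

Nothing is assumed about $s_2,\dots,s_{N_c}$ or about the speed at which $s_1$ changes. Three cases show the content of \eqref{eq:law}.
\begin{enumerate}
\item If $r=N_c$ and $s_1\to0$, then $D^\star=1/\mathsf H+o(1)$. The harmonic mean is the limit for all codes.
\item If $r=N_c$, $s_1\to\infty$, and the $N_c$ numbers $\max\{s_j,1/N\}$ have geometric mean at least one, then $D^\star\to0$, even if some subcarriers are dead.
\item If $r\ge N_c+\kappa$, the effective number of parameters delivered per symbol is
\begin{equation}\label{eq:heavy}
r(1-D^\star)=\sum_{j=1}^{N_c}\frac{\rho_j}{1+\rho_j}+\kappa+o(1).
\end{equation}
\end{enumerate}

\subsection{Convergence of Learning}

Consider the loss $\frac12\|w-\xi\|^2$ with data $\xi\sim\cN(w^\star,I_d)$ and prior $w^\star\sim\cN(0,I_d)$. The population gradient is $\nabla f(w)=w-w^\star$. In every round each client draws a fresh sample, or equivalently a stochastic gradient. It may transmit any function of that sample, all earlier channel outputs, $\omega$, and fresh private randomness. Clients keep no private state between rounds. The power constraint in \eqref{eq:channel} holds in each round, on average over all randomness. Let $R_T$ be the infimum of $\E\|\nabla f(w_T)\|^2$ over all such $T$-round protocols.

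\begin{theorem}[Exact convergence constant]\label{thm:learn}
For fixed $N$ and $\ell$ and a common profile with $s_1>0$,
\[
R_T\ge\frac d{1+TN(1-D_\ell)}\quad\text{for all }T,\qquad
\lim_{T\to\infty}TR_T=\frac d{N(1-D_\ell)} .
\]
\end{theorem}

With ideal links the limit is $d/N$. Thus $1-D^\star$ is the best fraction of the ideal learning speed that the band supports in this model.

\section{Design Consequences}\label{sec:design}

\subsection{Beam Squint and Spectral Holes}

Let $r=N_c$. Suppose that the main lobe covers a fraction $\phi\in(0,1)$ of the band with common per-client SNR $s$, and that the rest is dead. Channel inversion has infinite error. The limiting errors as $N\to\infty$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Regime & Cut-set bound \eqref{eq:cutset} & Best linear code & Best code\\
\hline
$Ns\to\rho<\infty$ & $(1+\rho)^{-\phi}$ & $1-\phi\rho/(1+\rho)$ & $1-\phi\rho/(1+\rho)$\\
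$Ns\to\infty$, $s\to0$ & $0$ & $1-\phi$ & $1-\phi$\\
$s\to\infty$, $\log s/\log N\to\beta$ & $0$ & $1-\phi$ & $(1-(2+\beta)\phi)^+$\\
\hline
\end{tabular}
\end{center}
In the second row the sum capacity tends to infinity, but no code can use it to fill the holes. In the third row half of the band can be lost at no asymptotic cost. Since $s$ may diverge arbitrarily slowly there, linear codes are suboptimal by a constant at every sufficiently large fixed $s$. Hence the condition $\bar s\to0$ for linear optimality cannot be weakened to boundedness.

\subsection{Subcarriers Must Be Coded Jointly}

Let $N_c\ge2$, $s_1=N^\beta$ with $0<\beta<1$, and $s_j=N^{-\beta/(N_c-1)}$ on the other subcarriers. Used separately under heavy load, the strong subcarrier delivers $2+\beta$ parameters by \eqref{eq:heavy}, and each weak one delivers one. The total is $N_c+1+\beta$. For the whole band $\kappa=N_c$, so joint coding delivers $2N_c$. One strong subcarrier can therefore almost double the value of a wide band on which every other subcarrier is below the noise for each client.

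\subsection{Bandwidth and Bias}

On a flat band with $s_1\to0$ and a fixed total $\sum_j\rho_j$, the limiting error is $1/(1+\sum_j\rho_j/r)$ for every fixed $N_c\ge r$. Bandwidth beyond one channel use per parameter neither helps nor hurts an optimal code.

With a common profile, holes do not force a biased aggregate. Let $r=N_c$ and $s_1>0$. Send the update uncoded behind the random interleaver of \cite{BA}, and apply a Wiener filter on each subcarrier. For any fixed updates, the output has mean $(1-1/\mathsf H)S$. Dividing by $1-1/\mathsf H$ gives an unbiased aggregate of finite variance.

\section{Conclusion}\label{sec:conclusion}

For independent Gaussian updates and known gains, the many-client analysis gives three conclusions.
\begin{itemize}
\item \textit{Below the noise:} Linear codes are asymptotically optimal. With a common profile and one parameter per channel use, the harmonic-mean bottleneck holds for every code, with $1+\rho_j$ in place of $\rho_j$.
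\item \textit{Above the noise:} With a common profile whose best per-client SNR diverges, coding gains exactly $\kappa$ parameters per symbol.
\item \textit{Learning:} On the Gaussian location model with stateless clients and a common profile, the aggregation error is exactly the fraction of learning speed that is lost.
\end{itemize}

We have not determined the limit when $s_1$ stays of order one, nor for client-specific profiles above the noise. Proposition~\ref{prop:converse} applies to both, but we do not claim that it is tight there. The error terms are additive and decay slowly. They give neither the decay rate of $D^\star$ when it tends to zero nor useful estimates for small networks. Feedback within a round and unknown pointing jitter also remain open.

\appendices

\section{Standard Facts}

We use the following results.
\begin{itemize}
\item[(F1)] For square-integrable $V$, the map $\Lambda\mapsto2I(V;V+Z_{\Lambda^{-1}})$ is differentiable on positive definite matrices, with gradient $\E\Cov(V|V+Z_{\Lambda^{-1}})$ \cite{PV}.
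\item[(F2)] Let $O$ have a smooth positive density, finite second moments and finite Fisher information. For $A\succ0$ and $t>0$, de Bruijn's identity states that $\frac d{dt}h(O+Z_{tA})=\frac12\tr(AJ(O+Z_{tA}))$. Stam's inequality states that $h(O)\ge\frac12\log\det(2\pi eJ(O)^{-1})$ \cite{DCT}.
\item[(F3)] Given independent variables, let $f_A$ be a centered function of those indexed by $A$. If each index lies in at most $b$ of the sets $A$, then $\E\|\sum_Af_A\|^2\le b\sum_A\E\|f_A\|^2$ \cite{MB}.
\item[(F4)] If $\gamma$ is standard Gaussian, then $\E\|\E[\gamma|W]\|^2\le2I(\gamma;W)$. Indeed, with $C=\Cov\E[\gamma|W]$, the maximum-entropy bound gives $2I(\gamma;W)\ge-\log\det(I-C)\ge\tr C$.
\end{itemize}

\section{Proof of Lemma~\ref{lem:fisher}}

\begin{proof}
After a linear change of coordinates, $R=I$ and $Q=\diag(q_a)$ with $q_a\le\tau\le1$. Write $O=\sum_gV_g+Z$, with $Z$ standard in $\R^p$.

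\emph{Step 1: A coupling.} Let $Z_g=QZ+(Q-Q^2)^{1/2}Z_g'$, where the $Z_g'$ are independent standard Gaussian vectors. Then $Z_g\sim\cN(0,Q)$ and $\Cov(Z-Z_g,Z_g)=0$. Put
\[
W_g=V_g+Z_g,\qquad e_g=V_g-\E[V_g|W_g],\qquad\Sigma_g=\E e_ge_g^\top .
\]
Each pair $(V_g,W_g)$ has the law used to define $\Sigma$, so $\sum_g\Sigma_g=L\Sigma$. The vector $O-W_g=(Z-Z_g)+\sum_{g'\ne g}V_{g'}$ is independent of $(V_g,W_g)$. Hence $\E[e_g|O]=0$.

\emph{Step 2: Hermite expansion.} Fix $v\in\R^p$, and let $\psi_g=\E[v^\top e_g|Z]$ and $\chi_g=\E[v^\top e_g|Z_g]$. Since $V_g$ is independent of $(Z,Z_g)$, we have $\psi_g=\E[\chi_g|Z]$. For the Hermite polynomial with multi-index $\alpha$,
\[
\E[H_\alpha(Q^{-1/2}Z_g)\,|\,Z]=H_\alpha(Z)\prod_aq_a^{\alpha_a/2}.
\]
So the part of $\psi_g$ of degree at least two has $L^2$ norm at most $\tau\|\chi_g\|_2\le\tau(v^\top\Sigma_gv)^{1/2}$. The constant part is zero. The linear part is $-v^\top\Sigma_gZ$, because
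\[
\E[Ze_g^\top]=\E[Z_ge_g^\top]=\E[(W_g-V_g)e_g^\top]=-\Sigma_g .
\]
Given $Z$, the variables $v^\top e_g-\psi_g$ are independent and centered. Their sum is orthogonal to all functions of $Z$ and has second moment at most $Lv^\top\Sigma v$. Applying the Cauchy--Schwarz inequality to the higher-degree parts, we obtain
\[
\sum_gv^\top e_g=-Lv^\top\Sigma Z+\zeta,\qquad\E[\zeta Z]=0,\qquad\E\zeta^2\le(L+L^2\tau^2)\,v^\top\Sigma v .
\]

\emph{Step 3: Projection.} The score of $O$ is $-\E[Z|O]$. By Step 1, for every $b\in\R^p$,
\[
b^\top J(O)b=\E\Big(\E\Big[b^\top Z+\sum_gv^\top e_g\,\Big|\,O\Big]\Big)^2
\le\|b-L\Sigma v\|^2+(L+L^2\tau^2)v^\top\Sigma v .
\]
Let $L'=L/(1+L\tau^2)$ and $v=(L'/L)(I+L'\Sigma)^{-1}b$. The right side then equals $b^\top(I+L'\Sigma)^{-1}b$.
\end{proof}

\section{Proof of Lemma~\ref{lem:Q}}

\begin{proof}
Regard $\cI$ as a function of $\Lambda=Q^{-1}\succ0$, and minimize
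\[
2\cI+2\theta\tr\Lambda^{-1/2}+\eta\tr\Lambda .
\]
All terms are nonnegative, and the sum diverges when an eigenvalue of $\Lambda$ tends to $0$ or $\infty$. So there is an interior minimizer. By (F1), it satisfies $\Sigma-\theta Q^{3/2}+\eta I=0$.

Estimating $V_g$ by $W_g$ shows that $\Sigma\preceq Q$. Thus each eigenvalue $q$ of $Q$ satisfies $\theta q^{3/2}\le q+\eta$. If $q>4\theta^{-2}$, then $\theta q^{3/2}>2q\ge q+\eta$, a contradiction.

Finally, $2\cI$ at the minimizer is at most the objective at $\Lambda=\theta^4I$. By the maximum-entropy bound and concavity of $\log\det$, that value is at most $\log\det(I+\theta^4\bar K)+2p/\theta+p/\theta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gauss}}

\begin{proof}
Put $A=\Sigma+\eta I=\theta Q^{3/2}$, $R_t=I+tA$ and $O_t=\sum_gV_g+Z_{R_t}$. Split $O_t=(O_t',O_t'')\in\R^d\times\R^n$. Then $O_0$ has the law of $(\delta S+Z_{I_d},Y)$.

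\emph{Step 1: Extra noise adds little entropy.} The matrices $Q$ and $R_t$ commute. Using $y^{2/3}\le1+y$ and Lemma~\ref{lem:Q}, we have $Q\preceq\tau_tR_t$ with
\[
\tau_t=\max_{q\in\operatorname{spec}Q}\frac q{1+t\theta q^{3/2}}\le\min\{4\theta^{-2},(t\theta)^{-2/3}\}.
\]
Lemma~\ref{lem:fisher} gives
\begin{equation}\label{eq:Jt}
J(O_t)\preceq(R_t+L_t\Sigma)^{-1},\qquad 1/L_t=1/L+\tau_t^2 .
\end{equation}
Since $L_t\eta\le1$, we have $R_t+L_t\Sigma\succeq L_tA$, and so $\tr(AJ(O_t))\le p/L_t$. Splitting the integral at $t=\theta^2$ gives $\int_0^\infty\tau_t^2\,dt\le19\theta^{-2}$. Let $\epsilon=\theta^{-1/2}=\delta^4$ and $t_*=\epsilon L$. As $\theta\ge256$, we have $19\theta^{-2}\le\epsilon$. De Bruijn's identity now yields
\begin{equation}\label{eq:absorb}
h(O_{t_*})-h(O_0)\le\frac p2\big(\epsilon+19\theta^{-2}\big)\le p\delta^4 .
\end{equation}

\emph{Step 2: The noisier system dominates the Gaussian one.} We have $L\tau_{t_*}^2\le L^{-1/3}(\epsilon\theta)^{-4/3}\le\epsilon$. Hence $L_{t_*}\ge(1-\epsilon)L$, and \eqref{eq:Jt} gives $J(O_{t_*})\preceq(I+L\Sigma)^{-1}$.

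Let $\Gamma=\Cov(S^G|X^G+Z)$. The upper-left $d\times d$ block of $(I+L\Sigma)^{-1}$ is $(I+\delta^2\Gamma)^{-1}$. The same block of $J(O_{t_*})$ is the average Fisher matrix of the conditional law of $O_{t_*}'$ given $O_{t_*}''$. Stam's inequality for these conditional laws, with Jensen's inequality, gives
\[
h(O_{t_*}'|O_{t_*}'')\ge\tfrac12\log\det\big(2\pi e(I+\delta^2\Gamma)\big).
\]

\emph{Step 3: From entropy to error.} Adding independent noise increases entropy, so $h(O_0'')\le h(O_{t_*}'')$. With \eqref{eq:absorb}, this gives $h(O_0'|O_0'')\ge h(O_{t_*}'|O_{t_*}'')-p\delta^4$. On the other hand, $h(O_0'|O_0'')\le\frac12\log\det(2\pi e(I+\delta^2\E\Cov(S|Y)))$. Therefore
\[
\delta^2\mmse(S|Y)\ge\log\det(I+\delta^2\Gamma)-2p\delta^4\ge\delta^2\tr\Gamma-\tfrac12d\delta^4-2p\delta^4 .
\]
The last step uses $\Gamma\preceq I$, which follows from $L\Sigma\preceq\Cov((\delta S,X))$. Divide by $\delta^2$.
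\end{proof}

\section{Proof of Lemma~\ref{lem:growth}}

\begin{proof}
Replacing $v_i$ by $Q^{-1/2}v_i$, we may assume $Q=I$. Write $\tilde Z=k^{-1/2}\sum_iz_i$ with independent standard Gaussian $z_i$, and put $\gamma_i=(u_i,z_i)$. For nonempty $A\subseteq[k]$ define
\[
W_A=\sum_{i\in A}\big(v_i+z_i/\sqrt k\big),\qquad
f_A=\E\Big[\sum_{i\in A}\gamma_i\,\Big|\,W_A\Big],\qquad
\Phi_A=\frac{\E\|f_A\|^2}{|A|}.
\]
With $\Phi=\Phi_{[k]}$, the trace in the lemma equals $d+p-\Phi$.

Fix $j$ and let $b=\binom{k-1}{j-1}$. Since $W-W_A$ is independent of the variables indexed by $A$, we have $bf_{[k]}=\E[\sum_{|A|=j}f_A\,|\,W]$. By (F3), $b^2k\Phi\le bj\sum_{|A|=j}\Phi_A$. As $bk=j\binom kj$, the average of $\Phi_A$ over $|A|=j$ is at least $\Phi$.

For $|A|=j\ge2$ and $i\in A$, (F4) gives
\[
h(W_A)-h(W_{A\setminus\{i\}})=I(\gamma_i,v_i;W_A)\ge\tfrac12\E\|\E[\gamma_i|W_A]\|^2 .
\]
By the Cauchy--Schwarz inequality, the right sides sum over $i\in A$ to at least $\Phi_A/2$. Let $h_j$ be the average of $h(W_A)$ over $|A|=j$. Then $h_j-h_{j-1}\ge\Phi/(2j)$. Also $h_1\ge h(\tilde Z)-\frac p2\log k$ and $h_k=h(\tilde Z)+I(V;W)$. Summing over $j=2,\dots,k$ gives
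\[
\Phi(\log k-1)\le2I(V;W)+p\log k .
\]
Since $\Phi\le d+p$, it follows that $(\Phi-p)\log k\le2I(V;W)+d+p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
Let $\delta=(\bar s+1/N)^{1/34}$. If $\delta>1/2$, the bound exceeds one and is trivial. Otherwise fix a code and $\omega$, and apply Proposition~\ref{prop:gauss} with one client in each group.

Let $(u_i^G,x_i^G)$ be independent centered Gaussian pairs with covariances $\E\Cov((u_i,x_i)|W_i)$. We may take $S^G=N^{-1/2}\sum_iu_i^G$ and $X^G=\sum_ix_i^G$. Here $\Cov x_i^G\preceq\Cov x_i$, and $\Cov u_i^G=I-C_i$ with $C_i\succeq0$. By (F4), $N^{-1}\sum_i\tr C_i\le2\cI$.

Add an independent $\cN(0,C_i)$ vector to $u_i^G$ to obtain a standard Gaussian vector $\tilde u_i$. The error in estimating $N^{-1/2}\sum_i\tilde u_i$ from $X^G+Z$ is at most $\mmse(S^G|X^G+Z)+2\cI$. Gaussian regression gives $x_i^G=F_i\tilde u_i+\zeta_i$, with $\zeta_i$ independent of $\tilde u_i$. Removing the noises $\zeta_i$ cannot increase the error. Thus the linear encoders $F_i$ satisfy $F_iF_i^\top\preceq\Cov x_i$, and their optimal decoder, which is linear, has total error at most
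\[
\mmse(S|Y)+3p\delta^2+2\cI .
\]
By Lemma~\ref{lem:Q}, $2\cI\le\delta^{-32}(\delta^2d+\tr\Cov X)/N+3p\delta^8$. The average of this bound over $\omega$ is at most $p\delta^{-32}(\bar s+1/N)+3p\delta^8\le2p\delta^2$.

Each $F_i$ is $(\Cov x_i)^{1/2}$ times a contraction. Choosing the contractions from a countable dense set makes them measurable in $\omega$ at arbitrarily small cost. Averaging over $\omega$ and dividing by $d$ proves the theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:converse}}

\begin{proof}
Let $x=r-\sum_j\log(1+ks_j)/\log k$. We may assume $x>0$. Fix a code and $\omega$, and put $K=\Cov X$. Form $L=\lfloor N/k\rfloor$ groups whose sizes $k_g$ differ by at most one. Then
\[
k_g\ge k,\qquad k_g/N\ge(1-1/k)/L,\qquad L\ge N/(2k)\ge\delta^{-22}.
\]
Use \eqref{eq:V} and Lemma~\ref{lem:Q}, with observations $W_g=V_g+Q^{1/2}\tilde Z_g$ whose noises are independent.

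\emph{Step 1: Variance left by the auxiliary observations.} Let $\bar Z=L^{-1/2}\sum_g\tilde Z_g$ and
\[
\Xi=\E\Cov\big((S,\bar Z)\,\big|\,W_1,\dots,W_L\big)\preceq I .
\]
Apply Lemma~\ref{lem:growth} in each group. Replacing the weights $k_g/N$ by $1/L$ costs at most $d/k$, so
\[
\tr\Xi\ge d-\frac dk-\frac{2\cI+d+p}{\log k}.
\]
We have $\bar K=\Cov((\delta S,X))/L$. Fischer's determinant inequality gives
\[
\log\det(I+\theta^4\bar K)\le p\log(2\theta^4)+\log\det(I+kK/N).
\]
Combining this with Lemma~\ref{lem:Q} and $\delta\le1/2$, we get
\begin{equation}\label{eq:trXi}
\tr\Xi\ge d-\frac{\log\det(I+kK/N)+40p\log(1/\delta)}{\log k}.
\end{equation}

\emph{Step 2: Diagonalizing the Gaussian system.} Given the $W_g$, the estimation residual of $(\delta S,X)$ is $-\sqrt LQ^{1/2}$ times that of $\bar Z$. So we may realize the Gaussian system by taking $(S^G,\bar Z^G)\sim\cN(0,\Xi)$ and $V^G=(\delta S^G,X^G)=-\sqrt LQ^{1/2}\bar Z^G$.

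The matrices $\Sigma$ and $Q$ commute. In a common eigenbasis, let $\nu_1\ge\dots\ge\nu_p$ be the eigenvalues of $L\Sigma$, and let $q_a$ be the corresponding eigenvalues of $Q$. The coordinates of $\bar Z^G$ in this basis are $\sqrt{e_a}\,g_a$, where the $g_a$ are independent standard normal variables and $e_a=\nu_a/(Lq_a)$. Since $\theta q_a^{3/2}\ge\nu_a/L$,
\begin{equation}\label{eq:ea}
\frac{e_a}{1+\nu_a}\le\frac{(\theta^2\nu_a/L)^{1/3}}{1+\nu_a}\le(\theta^2/L)^{1/3}\le\delta^2 .
\end{equation}
Write $S^G=\sum_am_ag_a+S_\perp$, with $m_a\in\R^d$ and $S_\perp$ independent of the $g_a$. Put $w_0=\E\|S_\perp\|^2$ and $w_a=\|m_a\|^2+e_a$. Then $w_0+\sum_aw_a=\tr\Xi$. The number $w_a$ is the trace of the rank-one contribution of $g_a$ to $\Xi\preceq I$, so $w_a\le1$ for $a\ge1$.

Observing all of $V^G$ in standard noise is at least as informative as observing $X^G+Z$. By \eqref{eq:ea},
\[
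\mmse(S^G|X^G+Z)\ge w_0+\sum_a\frac{\|m_a\|^2}{1+\nu_a}\ge w_0+\sum_a\frac{w_a}{1+\nu_a}-p\delta^2 .
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, padded with zeros. Write $\Cov((\delta S,X))=UU^\top$, where $U$ has row blocks $U_0$ and $U_1$. Then $U^\top U\preceq\delta^2I+U_1^\top U_1$ and $U_1U_1^\top=K$. Since $L\Sigma\preceq UU^\top$, it follows that $\nu_a\le\lambda_a+\delta^2$. Proposition~\ref{prop:gauss} now gives
\begin{equation}\label{eq:weights}
\mmse(S|Y)\ge w_0+\sum_a\frac{w_a}{1+\lambda_a}-5p\delta^2 .
\end{equation}

\emph{Step 3: The power constraints.} Take $j_0$ and $c$ from \eqref{eq:E} at $x$. Set $y=(1+2c)/(1+c)^2\in(0,1]$ and
\[
\varphi(\lambda)=\begin{cases}\lambda/(1+c)^2,&0\le\lambda\le c,\\ y-1/(1+\lambda),&\lambda\ge c.\end{cases}
\]
The first branch is tangent to the second at $c$. So $\varphi$ is concave, increasing, and at least $(y-1/(1+\lambda))^+$. Because $w_0\ge0$ and $0\le w_a\le1$,
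\[
w_0+\sum_a\frac{w_a}{1+\lambda_a}\ge y\tr\Xi-\sum_a\varphi(\lambda_a)\ge y\tr\Xi-\sum_{a=1}^n\varphi(K_{aa}).
\]
The last step holds because the diagonal of $K$ is a doubly stochastic image of its spectrum.

Now average over $\omega$. The clients are independent given $\omega$, so the diagonal entries of $K$ on subcarrier $j$ have expected sum at most $\ell\rho_j$. The inequalities of Jensen and Hadamard give
\[
\E\sum_a\varphi(K_{aa})\le\ell\sum_j\varphi(\rho_j),\qquad
\E\log\det(I+kK/N)\le\ell\sum_j\log(1+ks_j).
\]
Insert these bounds and \eqref{eq:trXi} into \eqref{eq:weights}, and divide by $\ell$. Up to the error term in the proposition, $rD$ is at least
\[
yx-\sum_j\varphi(\rho_j)=\sum_{j\le j_0}\frac1{1+\rho_j}+(x-j_0)\Big(y-\frac c{(1+c)^2}\Big)=\cE(x).\qedhere
\]
\end{proof}

For a linear code, $(S,X)$ is already Gaussian given $\omega$. Then \eqref{eq:weights} holds without an error term and with weights summing to $d$, so Step 3 gives $rD_\ell^{\rm lin}\ge\cE(r)$. For a common profile, Step 2 of the next proof attains this value.

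\section{Proof of Theorem~\ref{thm:law}}

\begin{proof}
\emph{Step 1: Converse.} There is nothing to prove for systems with $\kappa\ge r$, so assume $\kappa<r$. It suffices to find $k\to\infty$ with $k/N\to0$ and
\begin{equation}\label{eq:choosek}
\frac{\sum_j\log(1+ks_j)}{\log k}\le\kappa+o(1).
\end{equation}
We can then apply Proposition~\ref{prop:converse} with $\delta$ fixed, use the Lipschitz property of $\cE$, and finally let $\delta\to0$.

If $s_1\to0$, take $k=\lfloor\min\{\sqrt N,1/s_1\}\rfloor$. The numerator in \eqref{eq:choosek} is then at most $N_c\log2$.

If $s_1\to\infty$, let $-t$ be the right derivative of the concave function $B$ at $\kappa$. Then $0<t\le\log N$. The function $B(x)+tx$ is maximized at $\kappa$, and $B(\kappa)=0$, so
\[
\sum_j(b_j+t)^+=\kappa t .
\]
If $\kappa\ge N_c$, then $t=\log N$. Otherwise this identity gives $t\ge b_1/N_c$. Hence $t\to\infty$. Take $k=\lfloor e^{t-\sqrt t}\rfloor$. Then $k/N\to0$ and $\log(1+ks_j)\le\log2+(b_j+t)^+$, which proves \eqref{eq:choosek}.

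\emph{Step 2: The linear layer.} For achievability, fix an admissible $\ell$ and set
\[
M=\big(\lfloor\ell\min\{\kappa,r\}\rfloor-1\big)^+,\qquad x=(d-M)/\ell>0 .
\]
Then $\cE(x)\le\cE(r-\kappa)+2/\ell$. Split $u_i=(u_i',u_i'')\in\R^{d-M}\times\R^M$, and split $S=(S',S'')$ in the same way. Number the channel uses so that use $a$ has per-client SNR $\tilde s_a=s_{\lceil a/\ell\rceil}$, and put $\tilde\rho_a=N\tilde s_a$.

Take $j_0$ and $c$ from \eqref{eq:E} at $x$. We build a block-diagonal matrix $F\in\R^{n\times(d-M)}$. Its first block is $\diag(\sqrt{\tilde\rho_a})_{a\le\ell j_0}$. If $c=0$, the rest is zero. Otherwise the numbers $\tilde\rho_a/c$, for $\ell j_0<a\le n$, lie in $[0,1]$ and sum to the integer $\ell(x-j_0)$. By Horn's theorem \cite{Horn}, they are the diagonal of an orthogonal projection of that rank. Let the second block be $\sqrt c$ times a matrix whose columns are an orthonormal basis of its range.

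Row $a$ of $F$ has squared norm $\tilde\rho_a$, and $F^\top F=\diag(\tilde\rho_1,\dots,\tilde\rho_{\ell j_0},c,\dots,c)$. The Wiener filter $G=(I+F^\top F)^{-1}F^\top$ satisfies
\begin{equation}\label{eq:wiener}
\E\|S'-G(FS'+Z)\|^2=\ell\cE(x),\qquad\|GF\|\le1,\qquad\|G\diag(\sqrt{\tilde\rho_a})\|\le1 .
\end{equation}
The last bound uses $\tilde\rho_a\le c$ in the second block. If $M=0$, which includes the case $s_1\to0$, the encoders $x_i=Fu_i/\sqrt N$ attain total error $\ell\cE(x)$. From now on let $M\ge1$ and $s_1\to\infty$.

\emph{Step 3: A lattice matched to the spectrum.} For $a\le M$ let $\beta_a=\max\{\tilde s_a,1/N\}^{1/2}$. Their geometric mean is $\alpha=\exp(\ell B(M/\ell)/(2M))$. We have $B(0)=0$, $B(1)=b_1$ and $B((M+1)/\ell)\ge0$. Concavity gives $B(M/\ell)\ge b_1/\max\{\ell,d\}$. Hence $\alpha\to\infty$.

Let $\mathcal B=\prod_{a\le M}[-\beta_a,\beta_a]$. The set $\frac15(\alpha^{-1}\mathcal B\cup[-1,1]^M)$ has volume less than one. By the Minkowski--Hlawka theorem \cite{Cassels}, some lattice $\mathcal L_0$ of determinant one has no nonzero point in it. For $M=1$, take $\mathcal L_0=\mathbb Z$.

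The body $\alpha^{-1}\mathcal B$ has volume $2^M$. By Minkowski's second theorem \cite{Cassels}, the successive minima of $\mathcal L_0$ for this body have product at most one. Each is at least $1/5$, so each is at most $5^{M-1}$. Rounding coordinates with respect to $M$ independent lattice vectors that attain them shows that
\[
\mathcal L_0+C\alpha^{-1}\mathcal B=\R^M,\qquad C=d\,5^d .
\]
Put $\epsilon=\alpha^{-1/3}$ and $\mathcal L=(\epsilon\alpha/C)\mathcal L_0$. Then $\mathcal L+\epsilon\mathcal B=\R^M$, and $\mathcal L$ has minimum distance at least $\alpha^{2/3}/(5C)$.

\emph{Step 4: Encoding.} Each client hides $u_i''$ in a small perturbation of its linear signal. This combines quantization index modulation \cite{CW} with modulo-lattice modulation \cite{KZ,NG}.

Call $a\le M$ active if $\tilde s_a\ge1/N$. Let $P:\R^n\to\R^M$ copy the active coordinates and put zero in the others. Client $i$ chooses $t_i\in\epsilon\mathcal B$ such that
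\[
\frac{(1-\epsilon)PFu_i'}{\sqrt N}+t_i-\frac{\alpha^{1/3}u_i''}{\sqrt N}\in\mathcal L,
\]
and uses the signal $x_i=(1-\epsilon)Fu_i'/\sqrt N+P^\top t_i$. We choose $t_i$ measurably on a half-space of values of $u_i$ and extend it to an odd function. Then the $t_i$ are independent and centered. Since $|(P^\top t_i)_a|\le\epsilon\sqrt{\tilde s_a}$, the triangle inequality in $L^2$ gives $\E x_{i,a}^2\le\tilde s_a$.

\emph{Step 5: Decoding.} The server estimates $S'$ by $GY$. By \eqref{eq:wiener}, this differs from $G(FS'+Z)$ by at most $\epsilon(\sqrt d+\sqrt n)$ in $L^2$. Its error is therefore $\ell\cE(x)+o(1)$.

For the other coordinates,
\[
PY\equiv\alpha^{1/3}S''+\zeta\pmod{\mathcal L},\qquad\zeta=PZ-(I-PP^\top)\sum_it_i .
\]
An inactive coordinate of $\sum_it_i$ has variance at most $\epsilon^2\le1$, so $\E\|\zeta\|^2\le M$. The server takes a shortest vector in $PY+\mathcal L$ and divides it by $\alpha^{1/3}$ to obtain $\widehat S''$.

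Let $U=S''+\alpha^{-1/3}\zeta$. Then $\|\widehat S''\|\le\|U\|$ always, and $\widehat S''=U$ unless $\|U\|\ge\alpha^{1/3}/(10C)$. Since $S''$ is standard Gaussian and $\E\|U-S''\|^2\to0$, this exceptional event contributes $o(1)$ to $\E\|U\|^2$. Hence $\E\|\widehat S''-S''\|^2\to0$.

All estimates are uniform over $M\le d$. Thus $rD^\star\le\cE(r-\kappa)+2/\ell+o(1)$, and $\ell$ can be taken arbitrarily large.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}

\begin{proof}
\emph{Step 1: Lower bound.} We use the van Trees argument \cite{GL}, as in \cite{LBO}. Put $u_{i,t}=\xi_{i,t}-w^\star$ and $\Psi=\sum_{i,t}u_{i,t}-w^\star$. The conditional mean of $\Psi$ given all samples is zero, and $w_T$ is conditionally independent of $w^\star$ given the samples. So $\E\langle w_T-w^\star,\Psi\rangle=d$ for every protocol of finite risk.

Let $\mathcal F_t=\sigma(w^\star,\omega,Y_1,\dots,Y_t)$ and $m_t=\E[\sum_iu_{i,t}|\mathcal F_t]$. Since clients are stateless, $\E[\Psi|\mathcal F_T]=\sum_tm_t-w^\star$. The $m_t$ are martingale differences and are orthogonal to $w^\star$. Regarding $\mathcal F_{t-1}$ as common randomness makes round $t$ a code in the sense of Sec.~\ref{sec:model}. Therefore $\E\|m_t\|^2\le Nd(1-D_\ell)$. The Cauchy--Schwarz inequality gives $d^2\le R_T\,(d+TNd(1-D_\ell))$.

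\emph{Step 2: A regular code.} Since $s_1>0$, we have $D_\ell<1$. Take a code with error close to $D_\ell$ and truncate its decoder so that it is bounded. Then replace $x_i$ by $(1-\epsilon)x_i\mathbf 1\{\|x_i\|\le1/\epsilon\}$. Because the noise is Gaussian, the law of $(S,\omega,Y)$ converges in total variation as $\epsilon\to0$. We thus obtain a bounded code with error $D<1$ arbitrarily close to $D_\ell$. It has strict power slack on live subcarriers and is silent on dead ones.

Apply a shared Haar rotation to the inputs and undo it at the output. Then, for some numbers $a$ and $v$,
\[
\E\widehat S=0,\qquad\E[\widehat SS^\top]=aI,\qquad\E\|\widehat S\|^2=vd,\qquad D=1-2a+v .
\]
Hence $a>0$ and $v/a^2\le1/(1-D)$. Shifting every input by $z$ multiplies the input density by $\exp(\sqrt Nz^\top S-N\|z\|^2/2)$. Gaussian averages of bounded functions have bounded derivatives. So, uniformly in $z$, the mean output is $a\sqrt Nz+O(\|z\|^2)$, while its second moment and the powers change by $O(\|z\|)$.

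\emph{Step 3: Two phases.} For $T_1=\lceil T^{2/3}\rceil$ rounds, the clients cycle through the coordinates and send one coordinate of their samples uncoded on subcarrier $1$, scaled by $\sqrt{s_1/2}$. Averaging gives an estimate $\tilde w$ whose error $z=w^\star-\tilde w$ is Gaussian with $\E\|z\|^4=O(T_1^{-2})=o(1/T)$.

In each remaining round, the clients apply the code of Step 2, with fresh randomness, to $\xi_{i,t}-\tilde w$. For large $T$ the slack covers the extra power. The server outputs $\tilde w$ plus the average of $\widehat S_t/(a\sqrt N)$. The risk is at most
\[
O(\E\|z\|^4)+\frac{vd+O(\E\|z\|)}{a^2N(T-T_1)}\le\frac{d+o(1)}{TN(1-D)} .
\]
Let $T\to\infty$ and then $D\to D_\ell$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BA} O. T. Baydas and O. B. Akan, ``Federated learning for terahertz wireless communication,'' arXiv:2512.04984, 2025.
\bibitem{NG} B. Nazer and M. Gastpar, ``The case for structured random codes in network capacity theorems,'' arXiv:0802.0342, 2008.
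\bibitem{Gastpar} M. Gastpar, ``Uncoded transmission is exactly optimal for a simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 11, 2008.
\bibitem{Tian} C. Tian, J. Chen, S. Diggavi, and S. Shamai, ``Matched multiuser Gaussian source-channel communications via uncoded schemes,'' arXiv:1502.05428, 2015.
\bibitem{Zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 1, 2020.
\bibitem{Qin} T. Qin, W. Liu, B. Vucetic, and Y. Li, ``Over-the-air computation via broadband channels,'' arXiv:2106.02243, 2021.
\bibitem{Jeon} S.-W. Jeon, C.-Y. Wang, and M. Gastpar, ``Computation over Gaussian networks with orthogonal components,'' arXiv:1310.7112, 2013.
\bibitem{Azimi} S. M. Azimi-Abarghouyi, ``Out-of-air computation: Enabling structured function extraction from wireless superposition,'' arXiv:2604.04312, 2026.
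\bibitem{Dong} Y. Dong, H. Sun, and S. A. Jafar, ``Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers,'' arXiv:2606.06770, 2026.
\bibitem{LBO} C.-Z. Lee, L. P. Barnes, and A. \"Ozg\"ur, ``Over-the-air statistical estimation,'' arXiv:2103.04014, 2021.
\bibitem{LP} K.-H. Lee and D. P. Petersen, ``Optimal linear coding for vector channels,'' \emph{IEEE Trans. Commun.}, vol. 24, no. 12, 1976.
\bibitem{VA} P. Viswanath and V. Anantharam, ``Optimal sequences and sum capacity of synchronous CDMA systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, no. 6, 1999.
\bibitem{KY} J. L. Kaplan and J. A. Yorke, ``Chaotic behavior of multidimensional difference equations,'' in \emph{Lecture Notes in Mathematics}, vol. 730. Springer, 1979.
\bibitem{JB} O. Johnson and A. Barron, ``Fisher information inequalities and the central limit theorem,'' \emph{Probab. Theory Related Fields}, vol. 129, 2004.
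\bibitem{Eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol. 176, 2020.
\bibitem{EM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 11, 2022.
\bibitem{ABBN} S. Artstein, K. Ball, F. Barthe, and A. Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, vol. 17, 2004.
\bibitem{MB} M. Madiman and A. Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 7, 2007.
\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 1, 2006.
\bibitem{DCT} A. Dembo, T. M. Cover, and J. A. Thomas, ``Information theoretic inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, no. 6, 1991.
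\bibitem{Horn} A. Horn, ``Doubly stochastic matrices and the diagonal of a rotation matrix,'' \emph{Amer. J. Math.}, vol. 76, 1954.
\bibitem{Cassels} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.
\bibitem{CW} B. Chen and G. W. Wornell, ``Quantization index modulation: A class of provably good methods for digital watermarking and information embedding,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, no. 4, 2001.
\bibitem{KZ} Y. Kochman and R. Zamir, ``Joint Wyner--Ziv/dirty-paper coding by modulo-lattice modulation,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 11, 2009.
\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
\end{thebibliography}

\end{document}
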